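# A Necessary and Sufficient Condition for the Asymptotic Uniqueness of Cross-Validated Smoothing Parameters in Local Constant Regression with Mixed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Zhou (2005) gave a sufficient condition for cross-validated smoothing parameters to be asymptotically unique when continuous and categorical covariates are both present. We give a necessary and sufficient condition. It applies to local constant regression with a smooth model, a smooth compactly supported kernel, and a search over a fixed box on the usual scale. The rescaled smoothing parameters have a nonrandom probability limit if and only if all sequences that minimize the risk to relative accuracy $O(n^{-1/2})$ have one common limit. With at most four continuous covariates, this says that an explicit quadratic program has a unique solution. An example shows that the bound four is sharp, and that cross-validation can choose between two limits with probability one half each although every covariate is relevant.

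## 1. MOTIVATION AND RESULTS

A kernel regression estimate depends heavily on its smoothing parameters, and least squares cross-validation (CV) is the standard way to choose them. With one continuous covariate, the relevant part of the CV function behaves like $C_1h^4+C_2/(nh)$. When $C_1>0$, the selected bandwidth is asymptotically equivalent to the unique minimizer of this expression (Härdle and Marron, 1985; Härdle, Hall, and Marron, 1988).

With several covariates, the squared bias becomes a quadratic form. Hall, Racine, and Li (2004) and Li and Racine (2004) assume that this form is positive definite. Li and Zhou (2005) weaken the assumption. Their condition for a unique minimizer of the leading term is necessary and sufficient for continuous covariates, but only sufficient for mixed data. Later work has examined irrelevant covariates (Hall, Li, and Racine, 2007; Ouyang, Li, and Racine, 2009). For relevant mixed covariates, the convergence results known to us all require the leading term to have a unique minimizer.

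That requirement turns out not to be necessary. When the leading term has many minimizers, smaller terms of the risk compete with the sampling noise of the CV function, and either can prevail. In this paper we determine exactly when the selected parameters converge to a nonrandom limit.

Consider the model
$$Y_i=g(X_i)+u_i,\qquad E(u_i\mid X_i)=0,\qquad X_i=(X_i^c,X_i^d)\in\mathbb R^p\times D,$$
where $p\ge1$, $D=\prod_{j=1}^q\{0,\dots,c_j-1\}$, and $c_j\ge2$. We call the elements of $D$ cells. Let $f$ be the density of $X_i$, let $\sigma^2(x)=E(u_i^2\mid X_i=x)$, and let $\int dx$ include summation over cells. The kernel is $\mathcal K=K^cK^d$, where
$$K^c(x,y)=\prod_{j=1}^p\frac1{h_j}k\Big(\frac{x^c_j-y^c_j}{h_j}\Big),\qquad K^d(x,y)=\prod_{j:\,x_j^d\ne y_j^d}\lambda_j .$$
With the convention $0/0=0$, the CV function is
$$CV=\frac1n\sum_{i=1}^n\{Y_i-\hat g_{-i}(X_i)\}^2w(X_i),\qquad \hat g_{-i}(x)=\frac{\sum_{l\ne i}\mathcal K(x,X_l)Y_l}{\sum_{l\ne i}\mathcal K(x,X_l)} .$$

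**Assumption A.**

(a) The observations are i.i.d., and $E(u_i^4\mid X_i)$ is bounded.

(b) The weight $w\ge0$ is continuous, is not identically zero, and vanishes unless $x^c$ lies in a compact set $\mathcal S$. For $x^c$ in an open set $\mathcal U\supset\mathcal S$ and for every cell, $f$ and $\sigma^2$ are positive, $f$ and $g$ have six continuous derivatives, and $\sigma^2$ has four.

(c) The kernel $k\in C^3(\mathbb R)$ is a symmetric density, positive on $(-1,1)$ and zero elsewhere.

Put $\epsilon=n^{-2/(p+4)}$ and write
$$h_j^2=\epsilon a_j,\qquad \lambda_j=\epsilon b_j,\qquad z=(a,b)\in\mathcal C=(0,\infty)^p\times[0,\infty)^q .$$
Let $\nu(a)=(a_1\cdots a_p)^{-1/2}$, $\kappa=\int k^2$, and $\kappa_2=\int t^2k(t)\,dt$. Let $J_j\phi(x)$ be the sum of $\phi(x^c,\tau)$ over the cells $\tau$ that differ from $x^d$ in coordinate $j$ and in no other. Define
$$\Delta_a=\frac{\kappa_2}2\sum_{j=1}^pa_j\frac{\partial^2}{\partial (x_j^c)^2},\qquad J^b=\sum_{j=1}^qb_jJ_j,\qquad L_z=\Delta_a+J^b,\qquad B_z=L_z(fg)-gL_zf .$$
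Apart from a term free of $z$, the leading term of $CV$ is $\epsilon^2\chi(z)$, where
$$\chi(z)=z'Az+c_0\nu(a),\qquad z'Az=\int B_z^2\,\frac wf\,dx,\qquad c_0=\kappa^p\int\sigma^2w\,dx. \tag{1.1}$$

Let $\mu=\inf\{z'Az:z\in\mathcal C,\ |z|=1\}$, and let $A_{22}$ be the lower right $q\times q$ block of $A$. Put
$$\mathcal N=\{d\in\mathbb R^{p+q}:d_1=\dots=d_p=0,\ Ad=0\}.$$
Li and Zhou (2005, Theorem 1.2) prove that if $\mu>0$, then $\chi$ has a minimizer $z^*$, and its minimizers form the set $(z^*+\mathcal N)\cap\mathcal C$. The minimizer is therefore unique if, in addition, $A_{22}$ is positive definite.

Our first result is an elementary completion of their analysis. It concerns only the form of (1.1), so it also covers the local linear and conditional density criteria that they discuss.

**THEOREM 1.1.** *Let $A$ be any symmetric positive semidefinite matrix, and let $c_0>0$. Then $\chi$ has a minimizer on $\mathcal C$ if and only if every $d\in[0,\infty)^{p+q}$ with $Ad=0$ has $d_1=\dots=d_p=0$. A minimizer $z^*$ is unique if and only if no nonzero $d\in\mathcal N$ has $d_j\ge0$ for all $j$ with $z_j^*=0$.*

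We now turn to the selected parameters themselves. Fix a box
$$\mathcal Z=[\underline a,\bar a]^p\times[0,\bar b]^q,\qquad 0<\underline a<\bar a,\quad \bar b>0 .$$
Let $\hat z=(\hat a,\hat b)$ be any random vector that minimizes $CV$ over $\mathcal Z$ with probability approaching one (w.p.a.1). Remark 2.2 discusses larger search regions. The exact normalized risk is
$$R_n(z)=\epsilon^{-2}E\big[\{\hat g_{-1}(X_1)-g(X_1)\}^2w(X_1)\big],$$
which converges to $\chi$ uniformly on $\mathcal Z$ by Lemma 2.2. Call a nonrandom sequence $z_n\in\mathcal Z$ *nearly optimal* if
$$R_n(z_n)\le\inf_{\mathcal Z}R_n+O(n^{-1/2}). \tag{1.2}$$
Let $P_*$ be the nonempty set of all subsequential limits of nearly optimal sequences. The next theorem is our main result. It places no condition on $A$.

**THEOREM 1.2.** *Under Assumption A, $\operatorname{dist}(\hat z,P_*)\to0$ in probability. Moreover, $\hat z$ converges in probability to a nonrandom vector if and only if $P_*$ consists of a single point.*

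To make the condition explicit, let $M_z=\Delta_aJ^b+\sum_{j<s}b_jb_sJ_jJ_s$ and
$$\psi(z)=2\int\Big[B_z\{M_z(fg)-gM_zf\}-\Big\{\frac{B_z^2}f+\kappa^p\nu(a)\sigma^2\Big\}J^bf\Big]\frac wf\,dx. \tag{1.3}$$
Define
$$P_0=\arg\min_{\mathcal Z}\chi,\qquad P_1=\arg\min_{P_0}\psi .$$
By Lemma 2.1, $P_0$ is a polytope on which $a$ and $wB_z$ do not vary. Thus $\psi$ has degree at most two on $P_0$, and $P_1$ is the solution set of a quadratic program.

**THEOREM 1.3.** *Under Assumption A, $P_*\subset P_1$ for every $p$, and $P_*=P_1$ when $p\le4$. Hence $\hat z$ has a nonrandom probability limit whenever $P_1$ is a single point, and for $p\le4$ this condition is also necessary.*

In particular, $\hat a$ always converges. The possible behaviors of $\hat b$ can be seen in one family of models. Let $q=2$ and let $r\ge1$ be an integer. Let $X^c$, $X_1^d$, and $X_2^d$ be uniform on $[-1,1]^p$, $\{0,1\}$, and $\{0,\dots,2r-1\}$, respectively. Let $u$ be standard normal, with all four variables independent. Take
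$$g(x)=(-1)^{x_1^d+x_2^d}\,|x^c|^2. \tag{1.4}$$
Let $w$ depend only on $x^c$, and let $w$ and $k$ satisfy Assumption A with $\mathcal U=(-1,1)^p$.

**THEOREM 1.4.** *In model (1.4), $\mu>0$, and the minimizers of $\chi$ form a segment $\{(a^*,b):b\ge0,\ b_1+rb_2=t^*\}$ with $t^*>0$. Suppose that $\underline a<a_j^*<\bar a$ for all $j$ and that $\bar b>t^*$.*

*(i) If $r\ge2$, then $\hat b\to(0,t^*/r)$ in probability.*

*(ii) If $r=1$, then $P_1=P_0$, and for $p\le4$ the vector $\hat b$ has no nonrandom probability limit.*

*(iii) If $r=1$ and $p\le3$, then $\hat b$ converges in distribution to the law with mass $1/2$ at each of $(t^*,0)$ and $(0,t^*)$.*

*(iv) If $r=1$ and $p\ge5$, then $\hat b\to(t^*/2,t^*/2)$ in probability.*

Thus, for $\hat z$ to have a nonrandom limit, a unique minimizer of $\chi$ is not necessary and $\mu>0$ is not sufficient. Part (iv) shows that the equality $P_*=P_1$ can fail for every $p\ge5$.

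Selecting among minimizers by the next term of an expansion is a familiar device in optimization (Attouch, 1996) and in mixed-rates asymptotics (Radchenko, 2008). Dæhlen, Hjort, and Hobæk Haff (2026, Appendix S2) discuss informally, in a different setting, how a flat limiting CV criterion can produce a random limit. The main work here is to show that the noise along $\mathcal N$ has exact order $n^{-1/2}$ and contains a Gaussian component that the remaining noise cannot offset.

## 2. PROOFS AND DISCUSSIONS

The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $n$ is taken large. Expansions are uniform in $z\in\mathcal Z$ and in $x$ with $w(x)>0$. We put $\delta=\epsilon^{p/4}$ and use the identities
$$n\epsilon^{p/2}=\epsilon^{-2},\qquad \delta^2=(n\epsilon^2)^{-1},\qquad \epsilon\delta=n^{-1/2}.$$
A function of $z$ is called *invariant* if it takes equal values at points whose difference lies in $\mathcal N$.

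We need the following consequence of Hoffman's (1952) error bound. Given a polyhedron $\mathcal P$ and a matrix $L$, there is a constant $C$ such that, for all $y,z\in\mathcal P$, some $\tilde y\in\mathcal P$ satisfies
$$L\tilde y=Ly,\qquad|\tilde y-z|\le C|L(y-z)|. \tag{2.1}$$

The Hessian of $\nu$ is positive definite (Li and Zhou, 2005, eq. (2.1)). Hence the Hessian of $\chi$ is positive semidefinite, with null space exactly $\mathcal N$. Let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$. If $z^*$ minimizes $\chi$ on a compact convex subset of $\mathcal C$, Taylor's theorem gives, on that subset,
$$\chi(z)-\chi(z^*)\ge c|\Pi(z-z^*)|^2. \tag{2.2}$$

**Proof of Theorem 1.1.** Suppose that $d\ge0$, $Ad=0$, and $d_j>0$ for some $j\le p$. Then $\chi(z+d)<\chi(z)$ for every $z$, so there is no minimizer.

Suppose that there is no such $d$, and let $z_m=(a_m,b_m)$ be a minimizing sequence. Both $Az_m$ and $\nu(a_m)$ are bounded. Apply (2.1) on the closed orthant with $L=A$, $y=0$, and $z=z_m$. It puts $z_m$ within a bounded distance of a vector whose first $p$ coordinates vanish. So $a_m$ is bounded, and because $\nu(a_m)$ is bounded, its coordinates stay away from zero. Apply (2.1) again with $L(a,b)=(A(a,b),a)$, $y=z_m$, and $z=0$. This gives a bounded sequence with the same $a_m$ and the same values of $\chi$. Any of its limit points is a minimizer.

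By (2.2) and the invariance of $\chi$, the minimizers form the set $(z^*+\mathcal N)\cap\mathcal C$. This set contains a second point exactly when some nonzero $d\in\mathcal N$ is a feasible direction at $z^*$, which is the stated condition. ∎

The remaining theorems rest on four lemmas. Let $\pi(z)$ be the point of $P_0$ nearest to $z$, and let $\rho(z)=|z-\pi(z)|$.

**LEMMA 2.1.** *For $z^1\in P_0$ we have $P_0=(z^1+\mathcal N)\cap\mathcal Z$. For $z\in\mathcal Z$ we have $\chi(z)-\chi(z^1)\ge c\rho(z)^2$, and the set $(z+\mathcal N)\cap\mathcal Z$ has a point within $C\rho(z)$ of $z^1$. If $d\in\mathcal N$ and $w(x)>0$, then $B_d(x)=0$.*

**Proof.** The first claim follows from (2.2). Applying (2.1) with $\mathcal P=\mathcal Z$ and $L=\Pi$ gives $\rho(z)\le C|\Pi(z-z^1)|$, and the second claim follows from (2.2). Exchanging the roles of the two points gives the third, because $|\Pi(z-z^1)|\le\rho(z)$. The last claim follows from $\int B_d^2w/f\,dx=0$ and continuity. ∎

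Define
$$\bar f(x)=E\mathcal K(x,X_1),\qquad \bar g(x)=\frac{E\{\mathcal K(x,X_1)Y_1\}}{\bar f(x)},\qquad \beta=\bar g-g,$$
$$\Omega(x)=\frac{E[\mathcal K(x,X_1)^2\{Y_1-\bar g(x)\}^2]}{(n-1)\bar f(x)^2}.$$

**LEMMA 2.2.** *There are invariant functions $\psi_0$ and $\psi_1$, the first Lipschitz and the second bounded, such that*
$$R_n=\epsilon^{-2}\int(\beta^2+\Omega)wf\,dx+\epsilon^2\psi_1+o(\epsilon^2), \tag{2.3}$$
$$R_n=\chi+\epsilon(\psi+\psi_0)+O(\epsilon^2). \tag{2.4}$$

**Proof.** Summation against $K^d$ is the operator $\prod_j(1+\epsilon b_jJ_j)$. Convolution with $K^c$ acts on $f$ and $fg$ as $1+\epsilon\Delta_a+\epsilon^2\Delta_a^{(2)}+O(\epsilon^3)$, where $\Delta_a^{(2)}$ is a fourth-order differential operator, quadratic in $a$. With $\tilde M_z=M_z+\Delta_a^{(2)}$, it follows that $\bar f=f+\epsilon L_zf+O(\epsilon^2)$ and
$$\beta=\epsilon\frac{B_z}f+\epsilon^2\Big\{\frac{\tilde M_z(fg)-g\tilde M_zf}f-\frac{B_zL_zf}{f^2}\Big\}+O(\epsilon^3). \tag{2.5}$$

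In expectations involving $\mathcal K^2$ or $\mathcal K^3$, cells other than $x^d$ carry a factor $O(\epsilon^2)$. Also, replacing $\bar g(x)$ by $g(x)$ changes $\Omega$ by $O(\epsilon^4)$, because $\beta=O(\epsilon)$ and $k$ is symmetric. Therefore
$$\Omega=\frac{\epsilon^2\nu(a)}f\Big\{\kappa^p\sigma^2\Big(1-2\epsilon\frac{L_zf}f\Big)+\epsilon\,\omega(x,a)+O(\epsilon^2)\Big\}, \tag{2.6}$$
where $\omega$ is bounded, linear in $a$, and free of $b$.

Next write $\hat g_{-1}(x)-g(x)=\beta+U/(1+V)$, where
$$U=\sum_{l=2}^n\frac{\mathcal K(x,X_l)\{Y_l-\bar g(x)\}}{(n-1)\bar f(x)},\qquad V=\sum_{l=2}^n\frac{\mathcal K(x,X_l)-\bar f(x)}{(n-1)\bar f(x)}.$$
These are sums of independent centered variables. Rosenthal's inequality gives $\|U\|_4=O(\epsilon)$ and $\|V\|_s=O(\epsilon)$ for each fixed $s$. Bernstein's inequality gives $\Pr(|V|>1/2)\le2e^{-c/\epsilon^2}$. This event depends only on the covariates, given which the second moments of $\hat g_{-1}(x)$, $U$, and $V$ are bounded by powers of $n$. It therefore contributes negligibly to the moments below. Expanding $(1+V)^{-1}$ on its complement, and using $EUV^2=O(\epsilon^4)$, we get
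$$E\{\hat g_{-1}(x)-g(x)\}^2=\beta^2+\Omega-2\beta EUV-2EU^2V+3EU^2V^2+O(\epsilon^5).$$
Writing $\mathcal K=\mathcal K(x,X_1)$, we have
$$EUV=\frac{E[\mathcal K^2\{g(X_1)-g(x)-\beta(x)\}]}{(n-1)\bar f^2}=\epsilon^3\{\gamma_1+\gamma_2B_z(x)\}+o(\epsilon^3),$$
$$EU^2V=\frac{E[\mathcal K^3\{Y_1-\bar g(x)\}^2]}{(n-1)^2\bar f^3}-\frac{\Omega}{n-1}=\epsilon^4\gamma_3+o(\epsilon^4),$$
$$EU^2V^2=EU^2\,EV^2+O(\epsilon^6)=\epsilon^4\gamma_4+o(\epsilon^4).$$
Here $\gamma_1,\dots,\gamma_4$ are bounded functions of $(x,a)$ alone. Since $a$ and $wB_z$ are invariant, integration against $wf$ proves (2.3).

Now substitute (2.5) and (2.6) in (2.3). Among the terms of order $\epsilon$, those containing $M_z$ or $J^bf$ add up to $\psi$. The others are smooth in $z$ and depend on it only through $a$ and $B_z$. This proves (2.4). ∎

To study the noise, put
$$T_n(z)=\epsilon^{-2}\Big\{CV-\frac1n\sum_iu_i^2w(X_i)\Big\},$$
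so that $ET_n=R_n$. Partition $\mathbb R^p$ into cubes of side $\sqrt{\underline a\epsilon}/8$, and fix a compact neighborhood of $\mathcal S$ inside $\mathcal U$. Let $\mathcal E$ be the following event: for each cube $I$ meeting this neighborhood and each cell $\tau$, the number of $X_i$ in $I\times\{\tau\}$ lies between half and twice its expectation. These expectations have exact order $\epsilon^{-2}$, so Chernoff's bound gives $\Pr(\mathcal E^c)\le Cne^{-c/\epsilon^2}$.

Let $\mathbf X=(X_1,\dots,X_n)$ and $G_n=T_n1_{\mathcal E}-E(T_n1_{\mathcal E})$. Since $0\le E(T_n\mid\mathbf X)\le C\epsilon^{-2}$ for every design,
$$T_n=R_n+G_n+O(n^{-1})\quad\text{on }\mathcal E. \tag{2.7}$$
From now on derivatives are taken with respect to $z$, and $\partial_d$ is the derivative in direction $d$.

**LEMMA 2.3.** *For $d\in\mathcal N$, $s\in\{0,1\}$, and every multi-index $\gamma$ with $|\gamma|\le2$,*
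$$\sup_{\mathcal Z}|\partial^\gamma\partial_d^sG_n|=O_p(\delta\epsilon^s).$$

**Proof.** Fix $z$. With $\bar s=1$, define for a function $F$ of $z$
$$\langle F\rangle=\sum_{s=0}^{\bar s}\ \sum_{\alpha\in\{0,1,2,3\}^{p+q}}\frac{|\partial^\alpha\partial_d^sF(z)|}{\alpha!\,s!\,\epsilon^s}.$$
Leibniz's rule gives $\langle F_1F_2\rangle\le\langle F_1\rangle\langle F_2\rangle$. If $F(z)\ge c$ and $\langle F\rangle\le C$, then $\langle1/F\rangle$ is bounded. The fundamental theorem of calculus, applied in each coordinate, gives
$$\sup_{\mathcal Z}|F|\le C\sum_{\alpha\in\{0,1\}^{p+q}}\int_{\mathcal Z}|\partial^\alpha F|\,dz .$$
It is therefore enough to prove that $E\langle G_n\rangle^2\le C\delta^2$, uniformly in $z$.

*Step 1: the weights.* Write $x\sim y$ if $|x^c-y^c|_\infty\le\sqrt{\bar a\epsilon}$, and write $i\sim l$ if $X_i\sim X_l$. The derivative $\partial_d$ acts only on $K^d$ and produces a factor $\epsilon$. Hence
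$$\langle\mathcal K(x,y)\rangle/(n-1)\le C\epsilon^21\{x\sim y\}. \tag{2.8}$$
Put $w_i=w(X_i)$ and $\sigma_i^2=\sigma^2(X_i)$. When $w_i>0$, let
$$\hat f_i=\sum_{l\ne i}\frac{\mathcal K(X_i,X_l)}{n-1},\qquad S_{il}=\frac{\mathcal K(X_i,X_l)1\{l\ne i\}}{(n-1)\hat f_i},\qquad e_i=\sum_lS_{il}g(X_l)-g(X_i).$$
When $w_i=0$, set $S_{il}=e_i=0$. On $\mathcal E$, every point near $\mathcal S$ has at most $C\epsilon^{-2}$ neighbors in the sample. Also $\hat f_i\ge c$, because the box with center $X_i^c$ and half-sides $h_j/2$ contains a cube of the partition. Thus, on $\mathcal E$,
$$\langle\hat f_i\rangle+\langle1/\hat f_i\rangle+\langle e_i\rangle\le C,\qquad\langle S_{il}\rangle\le C\epsilon^21\{i\sim l\}. \tag{2.9}$$

*Step 2: the bias.* Let $\phi_\tau=\{g(\cdot,\tau)-g(x)\}f(\cdot,\tau)$. Subtracting the linear Taylor polynomial of $\phi_\tau$ shows that
$$\int\prod_ja_j^{-1/2}k(t_j/\sqrt{a_j})\,\phi_\tau(x^c+\sqrt\epsilon\,t)\,dt=\phi_\tau(x^c)+\epsilon\Theta_\tau(a),$$
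where $\Theta_\tau$ has bounded derivatives of the orders that occur in $\langle\cdot\rangle$. Summing against $K^d$ gives
$$\bar f\beta=\epsilon\{\Theta_{x^d}(a)+B_{(0,b)}(x)\}+\epsilon^2\Theta(z),$$
where $\Theta$ also has bounded derivatives. By Lemma 2.1, $\partial_d$ annihilates the expression in braces. Since $\bar f\ge c$ and $\langle\bar f\rangle\le C$,
$$\langle\beta(x)\rangle\le C\epsilon. \tag{2.10}$$

When $w_i>0$,
$$e_i=\beta(X_i)+\frac1{\hat f_i}\sum_{l\ne i}\frac{\mathcal K(X_i,X_l)\{g(X_l)-\bar g(X_i)\}}{n-1}.$$
Given $X_i$, the summands are independent and centered for every $z$, and so are their derivatives. By (2.8), the expected square of $\langle\cdot\rangle$ applied to the sum is at most $Cn\epsilon^4\epsilon^{p/2}=C\epsilon^2$. Hence $E\langle e_i\rangle^21_{\mathcal E}\le C\epsilon^2$.

Put $H_l=\epsilon^2+\langle e_l\rangle+\epsilon^2\sum_{i\sim l}\langle e_i\rangle$. The Cauchy–Schwarz inequality and the bound on the number of neighbors give
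$$\max_lH_l\le C\ \text{ on }\mathcal E,\qquad E\sum_lH_l^21_{\mathcal E}\le Cn\epsilon^2=C\delta^{-2}. \tag{2.11}$$

*Step 3: noise from the errors.* Let $W=\operatorname{diag}(w_i)$ and
$$v=2(S-I)'We,\qquad Q=S'WS-WS-S'W.$$
On $\mathcal E$ we have $T_n=\delta^2(e'We+v'u+u'Qu)$, so
$$T_n-E(T_n\mid\mathbf X)=\delta^2\Big\{\sum_lv_lu_l+\sum_lQ_{ll}(u_l^2-\sigma_l^2)+\sum_{l\ne m}Q_{lm}u_lu_m\Big\}. \tag{2.12}$$
By (2.9),
$$\langle v_l\rangle\le CH_l,\qquad\langle Q_{lm}\rangle\le C\epsilon^2, \tag{2.13}$$
and each row of $Q$ has at most $C\epsilon^{-2}$ entries that are not identically zero. Within each of the three sums in (2.12), distinct monomials are conditionally uncorrelated. Therefore
$$E\langle T_n-E(T_n\mid\mathbf X)\rangle^21_{\mathcal E}\le C\delta^4(\delta^{-2}+n\epsilon^2)\le C\delta^2.$$

*Step 4: noise from the design.* It remains to treat
$$\bar T=1_{\mathcal E}E(T_n\mid\mathbf X)=1_{\mathcal E}\,\delta^2\sum_iw_i\Big(e_i^2+\sum_lS_{il}^2\sigma_l^2\Big).$$
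We use the Efron–Stein inequality (Efron and Stein, 1981). It bounds the variance by half the sum, over $m$, of the mean squared change caused by replacing $X_m$ with an independent copy. Mark quantities after this replacement by $\dagger$. Because $\langle\bar T\rangle\le C\epsilon^{-2}$, the case in which either design falls outside $\mathcal E$ is negligible.

Suppose that both designs lie in $\mathcal E$. A row $i\ne m$ changes only if $X_i\sim X_m$ or $X_i\sim X_m^\dagger$. For such a row, (2.8) and (2.9) give $\langle1/\hat f_i-1/\hat f_i^\dagger\rangle\le C\epsilon^2$. Thus $\langle S_{il}-S_{il}^\dagger\rangle$ is at most $C\epsilon^41\{i\sim l\}$ for $l\ne m$, and at most $C\epsilon^2$ for $l=m$. Measured by $\langle\cdot\rangle$, the change in $e_i$ is then $O(\epsilon^2)$, and the change in $\sum_lS_{il}^2\sigma_l^2$ is $O(\epsilon^4)$. Adding these rows and row $m$ yields
$$\langle\bar T-\bar T^\dagger\rangle\le C\delta^2(H_m+H_m^\dagger).$$
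Apply the Efron–Stein inequality to each derivative and use (2.11). The result is $E\langle\bar T-E\bar T\rangle^2\le C\delta^2$. ∎

**Remark 2.1.** The value $\bar s=1$ was used only to obtain (2.10). If (2.10) holds with $\bar s=2$, the same proof gives Lemma 2.3 for $s=2$.

For distinct $z^0,z^1\in P_0$, define
$$\xi_n=\sqrt n\{G_n(z^1)-G_n(z^0)\},\qquad\eta_n=\delta^{-1}\nabla G_n(z^0).$$
Lemma 2.3, applied to a basis of $\mathcal N$, has two immediate consequences. First, if random points $y^0,y^1\in\mathcal Z$ converge in probability to $z^0,z^1$, and $y^1-y^0\in\mathcal N$, then
$$\sqrt n\{G_n(y^1)-G_n(y^0)\}=\xi_n+o_p(1). \tag{2.14}$$
Second, uniformly over $y$ within a given $o_p(1)$ distance of $z^0$ or $z^1$,
$$\delta^{-1}\nabla G_n(y)=\eta_n+o_p(1). \tag{2.15}$$

**LEMMA 2.4.** *Every subsequence has a further subsequence along which $(\xi_n,\eta_n)$ converges in distribution to $(\tilde\xi+\varsigma Z,\eta)$. Here $\varsigma\ge c>0$, and $Z$ is standard normal and independent of $(\tilde\xi,\varsigma,\eta)$.*

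**Proof.** We work on $\mathcal E$ and put $d=z^1-z^0$. By (2.11)–(2.13) and Step 4, each coordinate of $(\xi_n,\eta_n)$ is the sum of three terms. The first is an $O_p(1)$ function of $\mathbf X$. The second comes from the diagonal of $Q$ and has conditional variance $O(\epsilon^2)$. The third is a form
$$\Lambda=\sum_l\tilde v_lu_l+\sum_{l\ne m}\tilde Q_{lm}u_lu_m$$
whose coefficients depend only on $\mathbf X$. The matrix $\tilde Q$ is symmetric with zero diagonal, and
$$\max_l|\tilde v_l|+\|\tilde Q\|_{\rm op}\le C\delta,\qquad\sum_l\tilde v_l^2+\sum_{l,m}\tilde Q_{lm}^2=O_p(1). \tag{2.16}$$

Let $\zeta_n$ be the part of the quadratic form for $\xi_n$ that comes from pairs with $X_l^d\ne X_m^d$. Let $\varsigma_n^2=\operatorname{Var}(\zeta_n\mid\mathbf X)$. For such pairs, every term of $Q_{lm}$ contains a factor $\lambda_j=\epsilon b_j$, so $|\nabla Q_{lm}|\le C\epsilon^3$. Their contribution to $\eta_n$ has conditional variance $O(\epsilon^2)$ and may be dropped. The forms that remain in $(\xi_n-\zeta_n,\eta_n)$ share no monomial with $\zeta_n$, so they are conditionally uncorrelated with it.

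*A lower bound for $\varsigma_n$.* Choose $j$ with $d_{p+j}\ne0$. Choose a cell $\tau$ and a ball on which $w(\cdot,\tau)\ge c$, and let $\tilde\tau$ differ from $\tau$ in coordinate $j$ only. The points $z^0$ and $z^1$ have the same bandwidths $h$. Consider the pairs $(l,m)$ for which $X_l^c$ lies in the concentric ball of half the radius and
$$X_l^d=\tau,\qquad X_m^d=\tilde\tau,\qquad(X_{ms}^c-X_{ls}^c)/h_s\in[5/4,3/2]\quad(s=1,\dots,p).$$
Every box with sides $h_s/4$ contains a cube of the partition. So there are at least $cn\epsilon^{-2}$ such pairs.

For these pairs $S_{lm}=S_{ml}=0$, and hence $Q_{lm}=\sum_iw_iS_{il}S_{im}$. Terms with $X_i^d\notin\{\tau,\tilde\tau\}$ contain at least two factors $\lambda$ and sum to $O(\epsilon^4)$. In the other terms, $\hat f_i(z^1)=\hat f_i(z^0)+O(\epsilon)$ by (2.9). It follows that
$$Q_{lm}(z^1)-Q_{lm}(z^0)=\epsilon d_{p+j}\sum_{i:\,w_i>0,\ X_i^d\in\{\tau,\tilde\tau\}}\frac{w_iK^c(X_i,X_l)K^c(X_i,X_m)}{\{(n-1)\hat f_i(z^0)\}^2}+O(\epsilon^4).$$
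All summands are nonnegative. At least $c\epsilon^{-2}$ indices $i$ have $X_i^d=\tau$ and $(X^c_{is}-X^c_{ls})/h_s\in[5/8,7/8]$ for every $s$. Each of them contributes at least $c\epsilon^4$. The difference therefore has absolute value at least $c\epsilon^3$, and
$$\varsigma_n^2\ge c\,(\sqrt n\,\delta^2)^2\cdot n\epsilon^{-2}\cdot\epsilon^6=c .$$

*Conditional normality.* Every form satisfying (2.16) has
$$E(e^{\mathrm i\Lambda}\mid\mathbf X)=\exp\{-\operatorname{Var}(\Lambda\mid\mathbf X)/2\}+o_p(1). \tag{2.17}$$
This is a standard kind of result (compare Rotar', 1979; de Jong, 1987), and we include the short argument. Replace the $u_l$, one at a time, by independent normal variables with the same variances. Since $\Lambda$ is affine in each $u_l$, Taylor's theorem and the fourth moment bound limit the total change in the characteristic function to
$$C\sum_l\Big(\tilde v_l^2+\sum_m\tilde Q_{lm}^2\Big)^{3/2}=O_p(\delta).$$
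After diagonalization, the Gaussian form is $\sum_l\{t_lZ_l+\theta_l(Z_l^2-1)\}$, with independent standard normal $Z_l$ and $\max|\theta_l|\le C\delta$. Its characteristic function at one is
$$\prod_l(1-2\mathrm i\theta_l)^{-1/2}\exp\Big\{-\mathrm i\theta_l-\frac{t_l^2}{2(1-2\mathrm i\theta_l)}\Big\}=\exp\Big\{-\frac12\sum_l(t_l^2+2\theta_l^2)+O_p(\delta)\Big\}.$$
This proves (2.17).

Apply (2.17) to linear combinations of $\zeta_n/\varsigma_n$ and the forms uncorrelated with it. Put $\Upsilon_n=(\xi_n-\zeta_n,\varsigma_n,\eta_n)$. For every real $t$ and every vector $y$ we obtain
$$E\exp(\mathrm it\zeta_n/\varsigma_n+\mathrm iy'\Upsilon_n)=e^{-t^2/2}E\exp(\mathrm iy'\Upsilon_n)+o(1).$$
Since $\Upsilon_n$ is tight, the lemma follows. ∎

**Proof of Theorems 1.2 and 1.3.** By Lemma 2.1 and (2.4),
$$R_n(z)-R_n(\pi(z))\ge c\rho(z)^2-C\epsilon\rho(z)-C\epsilon^2.$$
After changing the constants,
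$$R_n(z)\ge R_n(\pi(z))+c\rho(z)^2-C\epsilon^2. \tag{2.18}$$

*The set $P_*$.* Let $z_n$ be nearly optimal, and let $z^1\in P_1$. By (2.18),
$$\rho(z_n)^2=O(\epsilon^2+n^{-1/2}),\qquad R_n(\pi(z_n))\le R_n(z^1)+O(\epsilon^2+n^{-1/2}). \tag{2.19}$$
Since $n^{-1/2}=o(\epsilon)$, (2.4) gives $\psi(\pi(z_n))\le\psi(z^1)+o(1)$. Hence $P_*\subset P_1$.

Conversely, (2.18) and (2.4) give $R_n(z)\ge R_n(z^1)-C\epsilon^2$ for all $z$. If $p\le4$, then $\epsilon^2\le n^{-1/2}$, so the constant sequence $z^1$ is nearly optimal. Thus $P_*=P_1$ for $p\le4$. The rest of Theorem 1.3 will follow from Theorem 1.2.

*Convergence to $P_*$.* Write $\hat\pi=\pi(\hat z)$ and $\hat\rho=\rho(\hat z)$. Let $\Gamma_n$ be the maximum of $|\nabla G_n|$ on the segment from $\hat\pi$ to $\hat z$. Combining $T_n(\hat z)\le T_n(\hat\pi)$ with (2.7) and (2.18) gives $c\hat\rho^2\le C\epsilon^2+\Gamma_n\hat\rho$ w.p.a.1. Therefore
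$$\hat\rho\le C(\epsilon+\Gamma_n)\ \text{ w.p.a.1},\qquad\Gamma_n=O_p(\delta). \tag{2.20}$$

Suppose that $p\le4$. Fix $z^1\in P_1$, and let $y$ be the point of $(\hat z+\mathcal N)\cap\mathcal Z$ nearest to $z^1$. Lemma 2.1 gives $|y-z^1|\le C\hat\rho$. Since $\chi$ and $\psi_0$ are invariant, w.p.a.1,
$$0\le T_n(y)-T_n(\hat z)\le\epsilon\{\psi(z^1)-\psi(\hat\pi)+C\hat\rho\}+C\epsilon^2+G_n(y)-G_n(\hat z). \tag{2.21}$$
The last difference is $O_p(\epsilon\delta)$ by Lemma 2.3. So $\psi(\hat\pi)\le\min_{P_0}\psi+o_p(1)$, and compactness gives $\operatorname{dist}(\hat z,P_1)\to0$ in probability.

Suppose that $p\ge5$, so that $\delta=o(\epsilon)$. Let $z_n$ be nearly optimal. By (2.19) and (2.20), $\rho(z_n)+\hat\rho\le C\epsilon$ w.p.a.1. Write
$$G_n(z_n)-G_n(\hat z)=\{G_n(z_n)-G_n(\pi(z_n))\}+\{G_n(\pi(z_n))-G_n(\hat\pi)\}+\{G_n(\hat\pi)-G_n(\hat z)\}. \tag{2.22}$$
Each term is $O_p(\epsilon\delta)$ by Lemma 2.3. Hence $R_n(\hat z)\le\inf R_n+O_p(n^{-1/2})$. For each fixed $C$, the definition of $P_*$ and compactness imply that
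$$\sup\{\operatorname{dist}(z,P_*):R_n(z)\le\inf R_n+Cn^{-1/2}\}\to0 .$$
So $\operatorname{dist}(\hat z,P_*)\to0$ in probability in this case too. This also proves the "if" part of Theorem 1.2.

*The "only if" part.* Suppose that $\hat z\to z^0$ in probability and that $P_*$ contains a point $z^1\ne z^0$. Both points lie in $P_0$. We show that, for some constant $C$ and along some subsequence,
$$\Pr\{\xi_n+C(1+|\eta_n|)\ge0\}\to1. \tag{2.23}$$

If $p\le4$, then $\epsilon\le\delta$. By (2.15) and (2.20), $\hat\rho\le C\delta(1+|\eta_n|)$ w.p.a.1. Multiply (2.21) by $\sqrt n=1/(\epsilon\delta)$, and use $\psi(z^1)\le\psi(\hat\pi)$ and (2.14). This gives (2.23).

If $p\ge5$, take a nearly optimal sequence and a subsequence along which $z_n\to z^1$. By (1.2) and (2.7), w.p.a.1,
$$0\le\sqrt n\{T_n(z_n)-T_n(\hat z)\}\le C+\sqrt n\{G_n(z_n)-G_n(\hat z)\}.$$
After multiplication by $\sqrt n$, the middle term of (2.22) is $\xi_n+o_p(1)$ by (2.14). The other two terms are at most $C|\eta_n|+o_p(1)$, by (2.15) and $\rho(z_n)+\hat\rho\le C\epsilon$. This again gives (2.23).

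By (2.23), Lemma 2.4, and the portmanteau theorem,
$$\tilde\xi+\varsigma Z+C(1+|\eta|)\ge0\quad\text{almost surely}.$$
Given $(\tilde\xi,\varsigma,\eta)$, however, the left side is a nondegenerate normal variable. This is a contradiction. ∎

**Remark 2.2.** Suppose that $\mu>0$ and that $CV$ is minimized over larger regions that eventually contain every fixed box. Suppose also that $T_n/\chi\to1$ in probability, uniformly over these regions. This is the uniform version of the expansion from which Li and Zhou (2005) start; we do not prove it here. Because $\chi(z)\ge\mu|z|^2+c_0\nu(a)$, the set $\{\chi\le2\min\chi\}$ lies in a box. The minimizer falls in that box w.p.a.1, and so Theorems 1.2–1.4 apply to it.

We finish by applying the criterion to model (1.4).

**Proof of Theorem 1.4.** Here $f$ is constant on $\mathcal U\times D$, and
$$J_1g=J_2g=-g,\qquad J_1f=f,\qquad J_2f=(2r-1)f .$$
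With $t=b_1+rb_2$, it follows that
$$B_z=f(\Delta_ag-2tg),\qquad z'Az=\int\Big(\kappa_2\sum_ja_j-2t|x^c|^2\Big)^2wf\,dx .$$
The functions $1$ and $|x^c|^2$ are linearly independent on $\{w>0\}$. So $z'Az>0$ for every nonzero $z\ge0$, which gives $\mu>0$. Also, $\mathcal N$ is the line along which $a$ and $t$ are constant. By Theorem 1.1 and (2.2), minimizers exist and form the stated segment. Since $\partial\chi/\partial t<0$ at $t=0$, we have $t^*>0$. The first-order condition in $t$ is then
$$\int B_z\,g\,w\,dx=0\qquad(z\in P_0). \tag{2.24}$$

*Parts (i) and (ii).* Direct calculation gives
$$M_z(fg)-gM_zf=-f\{(b_1+b_2)\Delta_ag+2(r-1)b_1b_2g\},\qquad J^bf=\{b_1+(2r-1)b_2\}f .$$
By (2.24), $\int B_z(\Delta_ag)w\,dx=z'Az$ on $P_0$. Substitution in (1.3) yields
$$\psi(z)=-4t^*z'Az-2c_0\nu(a^*)\{t^*+(r-1)b_2\}\qquad(z\in P_0).$$
The quantity $z'Az$ is constant on $P_0$. If $r\ge2$, the unique minimizer of $\psi$ on $P_0$ has $b=(0,t^*/r)$. If $r=1$, then $\psi$ is constant on $P_0$. Theorems 1.2 and 1.3 now give (i) and (ii).

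For the rest of the proof let $r=1$. Then, exactly,
$$\bar f=f(1+\lambda_1)(1+\lambda_2),\qquad\bar g=\theta\,(g+\epsilon\Delta_ag),\qquad\theta=\prod_{j=1}^2\frac{1-\lambda_j}{1+\lambda_j}.$$
Moreover,
$$\log\theta=-2\epsilon(b_1+b_2)+O(\epsilon^3), \tag{2.25}$$
and every derivative of the remainder in $b$ is also $O(\epsilon^3)$.

*Part (iii).* Take $z^0=(a^*,t^*,0)$, $z^1=(a^*,0,t^*)$, and $d=z^1-z^0$. By (2.25), $\langle\log\theta\rangle\le C\epsilon$ with $\bar s=2$. Hence $\langle\theta-1\rangle\le C\epsilon$, and (2.10) holds with $\bar s=2$. Remark 2.1 gives $\sup|\partial_d^2G_n|=o_p(n^{-1/2})$.

The formulas for $M_z$ and $J^bf$ show that $\psi$ is invariant on all of $\mathcal Z$ when $r=1$. So $R_n$ varies by $O(\epsilon^2)$ along $\mathcal N$, and this is $o(n^{-1/2})$ when $p\le3$.

Let $\hat t=\hat b_1+\hat b_2$ and $y(s)=(\hat a,(1-s)\hat t,s\hat t)$ for $0\le s\le1$. This segment contains $\hat z$ and lies in $\mathcal Z$ w.p.a.1. By the two preceding bounds and (2.14), uniformly in $s$,
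$$\sqrt n\{T_n(y(s))-T_n(y(0))\}=s\,\xi_n+o_p(1).$$
By Lemma 2.4, no subsequential limit of $\xi_n$ has an atom at zero. Therefore
$$\hat b_2/\hat t-1\{\xi_n<0\}\to0\quad\text{in probability}.$$
Exchanging the two binary covariates preserves the law of the sample and the event $\mathcal E$, and it changes the sign of $\xi_n$. Thus $\Pr(\xi_n<0)\to1/2$, which proves (iii).

*Part (iv).* Let $z_n=(a,b_1,b_2)$ be nearly optimal; we suppress $n$ in the coordinates. Let $\tilde z_n$ be obtained by replacing both $b_1$ and $b_2$ with their average. We compare the two points by means of (2.3).

By (2.25), $\theta(z_n)-\theta(\tilde z_n)=O(\epsilon^3)$. The difference in $\epsilon^{-2}\int\beta^2wf\,dx$ is
$$2\epsilon^{-1}\{\theta(z_n)-\theta(\tilde z_n)\}\Big\{\int B_{z_n}gw\,dx+O(\epsilon)\Big\}.$$
This is $o(\epsilon^2)$, by (2.24) and $\rho(z_n)\to0$.

Separating the four cells in the definition of $\Omega$ gives
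$$\epsilon^{-2}f\,\Omega=\frac n{n-1}\,\nu(a)\,\frac{I_0+(\lambda_1^2+\lambda_2^2)\{\kappa^p(1+4g^2)+o(1)\}+O(\epsilon^4)}{(1+\lambda_1+\lambda_2+\lambda_1\lambda_2)^2}.$$
The term $I_0=\kappa^p+o(1)$ comes from the cell $x^d$. It depends on $b$ only through $\bar g(x)$, so it differs by $O(\epsilon^3)$ between the two points. In passing from $\tilde z_n$ to $z_n$, the sum $\lambda_1^2+\lambda_2^2$ increases by $\epsilon^2(b_1-b_2)^2/2$, and the product $\lambda_1\lambda_2$ decreases by half of that amount. Since $\psi_1$ is invariant,
$$R_n(z_n)-R_n(\tilde z_n)=\epsilon^2(b_1-b_2)^2\,\kappa^p\nu(a)\int(1+2g^2)w\,dx+o(\epsilon^2).$$
The left side is at most $Cn^{-1/2}$, which is $o(\epsilon^2)$ when $p\ge5$. Hence $b_1-b_2\to0$. So $P_*$ consists of the midpoint of $P_0$, and Theorem 1.2 gives (iv). ∎
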